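# Asymptotic behavior of saturating memristive circuits: an exact Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit of memristors under constant voltage is expected to come to rest. The polynomial Lyapunov functions of Caravelli and of Sheldon, Caravelli and Coffrin support this only until a memory variable saturates, and we show that both can increase afterwards. We study the same model, with a linear resistance law and a common rate $\alpha>0$, and keep the memory variables in $[0,1]$ by clipping. We construct a strict Lyapunov function on the closed hypercube for every topology, every constant source and every resistance ratio greater than one. As a consequence, every trajectory converges. A circuit with $N$ devices has at most $3^N$ equilibria, and the stable ones are binary. If each device lies on a loop, then for almost every source vector all trajectories stop in finite time. We also give a convex program that predicts the final state, with an explicit bound on the number of wrong entries. The prediction is exact for all initial conditions when the currents computed by the program satisfy a sharp gap condition.

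**Keywords:** memristive circuits; Lyapunov functions; projected dynamical systems; dissipativity

## 1. Introduction

Memristors are resistors whose value depends on the currents that have passed through them [1,2]. In a network they interact through Kirchhoff's laws, and the resulting relaxation has been proposed as a form of analog computation. Such a use presupposes that the circuit settles. The aim of this paper is to prove that it does, for the network equation of Caravelli, Traversa and Di Ventra [3] with saturation included.

Caravelli [4] proposed a cubic Lyapunov function for this equation. His result assumes weak interactions or large voltages, and its derivation does not cover saturated devices. Sheldon, Caravelli and Coffrin [5] (see also [6]) found a quartic function that removes the restriction on the parameters. This is the closest earlier result. As those authors point out, their computation ignores the boundary of the hypercube, and they test the effect of the boundary numerically. Barrows, Sheldon and Caravelli [7] study Lyapunov functions for nonlinear resistance laws and for window functions, including discontinuous ones, and discuss conditions under which the derivative is negative. We know of no earlier proof that the clipped system converges for all parameters.

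The boundary matters because all interior equilibria are unstable [5]. A saturated device can also be released when its current changes, so the interior argument cannot simply be repeated on smaller and smaller faces. In fact, we give a circuit with two devices in which the functions of [4] and [5] both increase.

Our main result is a Lyapunov function that decreases through every saturation and release, with no smallness or largeness condition on the parameters (Theorem 1). It applies to any symmetric positive semidefinite coupling matrix. The devices may differ, provided that they share the rate $\alpha$. From it we deduce convergence of all trajectories and a description of the stable states (Theorem 2). We then replace the heuristic formula of [4] for the final state by a rigorous estimate (Theorem 3).

The proof assigns a storage function, in the sense of Willems [8], to each device, and adds these functions using Kirchhoff's laws. Pairing voltages with derivatives of currents is a classical idea, found in the work of Brayton and Moser [9] and in Angeli's counterclockwise systems [10]. Filtering one signal first is the idea behind stability multipliers [11]. The new ingredient is a storage function that is compatible with both bounds of the memory variable. Results are stated in the main text and the theorems are proved in the Appendices.

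## Memristive circuits

The device considered in [4,5] has resistance $R_{on}(1+\xi w)$, where $\xi=(R_{off}-R_{on})/R_{on}>0$ and $0\le w\le1$. Under a current $\mathcal I$, its memory obeys $\dot w=\alpha w-R_{on}\mathcal I/\beta$, with $\alpha,\beta>0$. For $N$ devices in series with constant voltage sources $S$, this gives

$$
\dot w=\alpha w-\frac1\beta(I+\xi\Omega W)^{-1}\Omega S,\qquad W=\operatorname{diag}(w).
$$

Here $\Omega=A^t(AA^t)^{-1}A$ is the projector on the loop space, and $A$ is the cycle matrix.

We measure time in units of $1/\alpha$ and put $s=S/(\alpha\beta)$. We also allow more general data.

**Standing assumptions.** The matrix $\Omega$ is symmetric and positive semidefinite, $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_N)$ has all $\xi_k>0$, and $s\in\mathbb R^N$ is constant.

The normalized current is

$$
i(w)=G(w)s,\qquad G(w)=(I+\Omega\Xi W)^{-1}\Omega=\Omega^{1/2}\big(I+\Omega^{1/2}\Xi W\Omega^{1/2}\big)^{-1}\Omega^{1/2}.
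\tag{1}
$$

The matrix $G(w)$ is symmetric, positive semidefinite and smooth on $[0,1]^N$. The clipped dynamics is

$$
\dot w_k=
\begin{cases}
\max\{-i_k(w),0\},& w_k=0,\\
w_k-i_k(w),& 0<w_k<1,\\
\min\{1-i_k(w),0\},& w_k=1.
\end{cases}
\tag{2}
$$

This is the projection of a Lipschitz vector field on a compact convex polyhedron. Such a system has a unique absolutely continuous solution for $t\ge0$ from each initial point. The solution satisfies the equation almost everywhere and depends continuously on the initial point [12].

Unequal devices fit this setting. Suppose that the resistances are $r_k+\Delta_kw_k$ and that $\dot w_k=\alpha w_k-\gamma_k\mathcal I_k$, with all constants positive. Write $r,\Delta,\Gamma$ for the corresponding diagonal matrices. Then $i=\Gamma\mathcal I/\alpha$ satisfies (1) with

$$
\Omega=\Gamma A^t(ArA^t)^{-1}A\Gamma,\qquad \Xi=\Gamma^{-2}\Delta,\qquad s=\Gamma^{-1}S/\alpha .
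$$

Let $\mathcal C$ be the range of $\Omega$, and let $\Omega^+$ be the pseudoinverse. Then $|j|_*^2=j\cdot\Omega^+j$ defines a norm on $\mathcal C$. Since $i=\Omega(s-\Xi Wi)$, Kirchhoff's laws take the form

$$
i\in\mathcal C,\qquad h\cdot\Omega^+i=h\cdot(s-\Xi Wi)\quad\text{for all }h\in\mathcal C.
\tag{3}
$$

For $\Xi=\xi I$, the functions of [4] and [5] are, in our units,

$$
L_3=-\frac12\sum_kw_k^2-\frac\xi3\sum_k\Omega_{kk}w_k^3-\xi\sum_{k\ne l}\Omega_{kl}w_kw_l^2+w\cdot\Omega s,
$$

$$
L_4=-\frac13\sum_kw_k^3-\frac\xi4\,w^2\cdot\Omega w^2+\frac12\,w^2\cdot\Omega s,
$$

where $w^2$ is the vector of squares. The sufficient condition given in [4] is

$$
4\xi^2(1+\xi)\max_{k,l}\Omega_{kl}^2<\rho^2-2\rho,\qquad \rho=|\Omega s|/N.
$$

For a projector it forces $\max_k|s_k|>2\sqrt N$, so it excludes large circuits with bounded sources.

Neither function decreases along (2) in general. Take two devices in one loop, so that every entry of $\Omega$ is $1/2$, and let $\xi=2$ and $s=(1,1)$. Both currents equal $1/(1+w_1+w_2)$. At $w=(1,1/4)$ the current is $4/9$. The first device therefore stays saturated, while $\dot w_2=-7/36$. At this point $\partial_2L_3=-13/16$ and $\partial_2L_4=-5/64$, so

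$$
\frac{dL_3}{dt}=\frac{91}{576}>0,\qquad \frac{dL_4}{dt}=\frac{35}{2304}>0 .
$$

We now define a function that does decrease. For $x>0$ and $z\in\mathbb R$, let $\sigma=\sigma(x,z)$ be the positive solution of

$$
z=\frac{13x^3-\sigma^3}{10\sigma^2}.
\tag{4}
$$

The right side has negative derivative in $\sigma$ and runs from $+\infty$ to $-\infty$. Hence $\sigma$ exists, is unique and is smooth. For $z\le0$ we put $\sigma(0,z)=-10z$. For $x\ge0$, set

$$
H(x,z)=
\begin{cases}
0,& z\ge3x,\\[2pt]
\tfrac12x(3x-z)^2,& \tfrac65x\le z\le3x,\\[2pt]
\tfrac{81}{50}\sigma(x,z)^3,& z\le\tfrac65x,
\end{cases}
\qquad
U(x,z)=\min\Big\{H(x,z),\ \tfrac12(3-z)^2\Big\}.
\tag{5}
$$

The storage function of a single device is

$$
\varphi(x,j)=x^2j-\tfrac23x^3+U(x,\,j+2x),\qquad 0\le x\le1,\quad j\in\mathbb R.
\tag{6}
$$

It contains no parameter of the circuit. Finally, put

$$
F(w,j)=\tfrac12|j|_*^2-s\cdot j+\sum_k\xi_k\,\varphi(w_k,j_k),\qquad L(w)=\min_{j\in\mathcal C}F(w,j).
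\tag{7}
$$

If $U$ is deleted and $\Xi=\xi I$, this minimum equals $2\xi L_4-\frac12s\cdot\Omega s$. Thus $U$ is a boundary correction to the function of [5].

**Theorem 1.** *Under the standing assumptions, $L$ is Lipschitz on $[0,1]^N$. Every solution of (2) satisfies*

$$
L(w(t_2))-L(w(t_1))\le-\frac1{11}\int_{t_1}^{t_2}\sum_k\xi_k\,w_k\dot w_k^2\,dt,\qquad 0\le t_1<t_2.
\tag{8}
$$

*In particular, $L(w(t_2))<L(w(t_1))$ unless $w(t_1)$ is an equilibrium. Moreover,*

$$
\int_0^\infty\sum_k\xi_k\,w_k\dot w_k^2\,dt\le11\Big(\tfrac12s\cdot\Omega s+\tfrac16\operatorname{tr}\Xi\Big).
\tag{9}
$$

For a projector $\Omega$, equal devices and $|s_k|\le\bar s$, the right side of (9) is at most $11N(\bar s^2/2+\xi/6)$. The integral per device is therefore bounded independently of the size and topology of the circuit.

### Functional complexity and stationary points

A point $w$ is an equilibrium of (2) exactly when each coordinate satisfies one of the following:

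$$
w_k=0\ \text{ and }\ i_k\ge0;\qquad w_k=1\ \text{ and }\ i_k\le1;\qquad 0<w_k=i_k<1.
\tag{10}
$$

We call the equilibrium *degenerate* if $w_k=i_k\in\{0,1\}$ for some $k$. Stability means Lyapunov stability within the hypercube. We also define

$$
E(w)=-\frac12\,s\cdot G(w)s-\frac16\sum_k\xi_kw_k^3 .
\tag{11}
$$

The quantity $s\cdot G(w)s=s\cdot i$ is the normalized power supplied by the sources.

**Theorem 2.** *Under the standing assumptions, the following hold.*

*(a) The relative interior of each face of $[0,1]^N$ contains at most one equilibrium, so there are at most $3^N$ equilibria. Every trajectory converges to one of them.*

*(b) At every equilibrium, $L=E$. The stable equilibria are exactly the local minimizers of $L$ on the hypercube. They are asymptotically stable and belong to $\{0,1\}^N$.*

*(c) A trajectory that converges to a nondegenerate equilibrium reaches it in finite time. A nondegenerate binary equilibrium is stable.*

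*(d) If $\Omega_{kk}>0$ for all $k$, then for Lebesgue almost every $s$ all equilibria are nondegenerate. For these $s$, every trajectory is constant after a finite time.*

In a circuit, $\Omega_{kk}>0$ means that device $k$ lies on a loop.

The bounds of $3^N$ equilibria and $2^N$ stable equilibria are both attained by a single loop. Let all entries of $\Omega$ be $1/N$, let $\Xi=\xi I$, and let every $s_k$ equal $c\in(0,1)$. All devices then carry the same current $\iota$. On a face with $n$ coordinates equal to $1$ and $m$ free coordinates, set the free coordinates equal to $\iota$. Equation (3) becomes

$$
\iota\Big(1+\frac{\xi(n+m\iota)}N\Big)=c,
$$

which has a root in $(0,1)$. By (10), this gives a nondegenerate equilibrium in every face. By Theorem 2(c), every vertex is stable.

## 2. Asymptotic state recollection and convex optimization

We next ask which equilibrium is reached. The heuristic answer in [4] is $w(\infty)\approx\frac12(1-\operatorname{sign}(\Omega s))$, and its accuracy is observed there to be good for small $\xi$. To include the nonlinearity, we give each device its high resistance for negative currents and its low resistance for positive currents. The currents in this auxiliary network are the unique solution of the strictly convex program

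$$
q=\operatorname*{arg\,min}_{j\in\mathcal C}\Big\{\tfrac12|j|_*^2-s\cdot j+\tfrac12\sum_k\xi_k\min(j_k,0)^2\Big\}.
\tag{12}
$$

Put $\hat w_k=1$ if $q_k<0$, and $\hat w_k=0$ otherwise. Define

$$
\kappa=\|\Omega\|\max_k\xi_k,\qquad M_\delta=\#\{k:\operatorname{dist}(q_k,[0,1])\le\delta\},
$$

where $\|\Omega\|$ is the operator norm. For a nonzero projector and equal devices, $\kappa=\xi$.

**Theorem 3.** *Under the standing assumptions, for every initial condition and every $\delta>\kappa$,*

$$
\#\{k:w_k(\infty)\ne\hat w_k\}\le\frac{\delta^2}{\delta^2-\kappa^2}\,M_\delta .
\tag{13}
$$

*If $\operatorname{dist}(q_k,[0,1])>\kappa$ for all $k$, then $\hat w$ is the only equilibrium, and every trajectory reaches it in finite time.*

The threshold $\kappa$ is sharp. For $N=1$, $\Omega=1$ and $s=1+\xi$, we have $\operatorname{dist}(q,[0,1])=\kappa$, and both $0$ and $1$ are equilibria.

The solution of (12) satisfies $q(\lambda s)=\lambda q(s)$ for $\lambda>0$. If $q(s)$ has no zero entry, the prediction is therefore exact for all sufficiently large multiples of $s$.

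The sign rule of [4] can be wrong at arbitrarily high voltage. Take three parallel branches, so that $\Omega$ projects on $\{j:j_1+j_2+j_3=0\}$. Let $\xi=6$ and $s=\lambda(-21,4,-7)$. Then

$$
q=\lambda(-3,4,-1),\qquad \Omega s=\lambda(-13,12,1).
$$

For every $\lambda>6$, all trajectories end at $(1,0,1)$, whereas the sign rule gives $(1,0,0)$.

## An application: minimization of a binary function

In [4] the equation is also integrated with a covariance matrix in place of the projector, as a heuristic for portfolio selection. Covariance matrices are positive semidefinite, so Theorem 2 shows that the clipped continuous-time procedure always converges. Along the way it decreases $L$, whose final value is given exactly by $E$.

A quadratic binary function arises from $E$ when the nonlinearity is weak. Let $\Omega$ be a projector, $\Xi=\xi I$ and $y=\Omega s$. With $B=\xi\Omega W\Omega$, we have $s\cdot G(w)s=y\cdot(I+B)^{-1}y$ and $0\le B\le\xi I$. The identity $(I+B)^{-1}=I-B+B^2-B^3(I+B)^{-1}$ gives, for binary $w$,

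$$
E(w)=-\frac{|y|^2}2+\frac\xi2\sum_k\Big(y_k^2-\frac13\Big)w_k-\frac{\xi^2}2\sum_{k,l}y_k\Omega_{kl}y_l\,w_kw_l+\mathcal R,
\qquad 0\le\mathcal R\le\frac{\xi^3|y|^2}2 .
$$

A trajectory may end at an unstable equilibrium, for instance if it starts at one. Small random perturbations remove this possibility.

**Corollary.** *Suppose that all equilibria are nondegenerate, and let $\varepsilon>0$ be sufficiently small. Each time the circuit comes to rest, restart it from a point drawn uniformly, with fresh randomness, from the part of the hypercube within distance $\varepsilon$. Almost surely, after finitely many restarts the circuit rests at a binary local minimizer of $L$, and it returns there after every later restart.*

*Proof.* By Theorem 2, the successive rest points form a Markov chain on a finite set. For small $\varepsilon$, each stable equilibrium is absorbing, because it is asymptotically stable. Any other equilibrium is not a local minimizer of the continuous function $L$. From such a point the restart, and hence the next rest point, has a smaller value of $L$ with positive probability. An absorbing state is therefore accessible from every state, and absorption occurs almost surely. ∎

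## Concluding remarks

We have shown that the clipped circuit (2) has a strict Lyapunov function for every topology and every constant source. It therefore has no sustained oscillation or chaos, and its stable states are binary. Under the gap condition of Theorem 3, the circuit forgets its initial state and outputs the sign pattern of the solution of a convex program.

The minima in Theorem 2 are local minima on the hypercube. We do not claim that they minimize $E$ globally, or under single-bit flips. Outside the gap condition, we have not proved that almost every unperturbed trajectory has a binary limit. The proof uses a common $\alpha$, because all currents must pass through the same filter. It also does not cover the inequivalent device law with a $-\alpha w$ term, called the direct parametrization in [7].

## Appendix A. Properties of $L(w)$

### A.1. The storage function

Throughout this appendix, $d=3x-z$. When $z=j+2x$, this means $d=x-j$.

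**Lemma 1.** *The function $H$ is nonnegative and locally Lipschitz on $[0,\infty)\times\mathbb R$. It satisfies*

$$
H\ge\tfrac12xd^2\quad\text{when }d\ge0.
\tag{A1}
$$

*For $x>0$, the second and third branches in (5) satisfy, each on its own closed range of $z$,*

$$
H_z\le0,\qquad H_x^2\le\Big(\frac{39}{10}\Big)^2x\,d\,|H_z|.
\tag{A2}
$$

*Proof.* On the second branch, $0\le d\le9x/5$. There $H_z=-xd$ and

$$
0\le H_x=xd\Big(3+\frac d{2x}\Big)\le\frac{39}{10}\,xd .
$$

This proves (A2), and (A1) holds with equality.

On the third branch $\sigma\ge x$, since $\sigma=x$ corresponds to $z=6x/5$. Put $\tau=x/\sigma\in(0,1]$. Differentiating (4) gives

$$
H_z=-\frac{243}{5}\,\frac{\sigma^2}{1+26\tau^3},\qquad
H_x=\frac{39}{10}\,\tau^2|H_z|,\qquad
d=\frac\sigma{10}\,(1+30\tau-13\tau^3).
\tag{A3}
$$

Consequently,

$$
\frac{H_x^2}{x\,d\,|H_z|}=\Big(\frac{39}{10}\Big)^2\frac{486\,\tau^3}{(1+26\tau^3)(1+30\tau-13\tau^3)} .
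$$

The denominator of the last fraction minus its numerator is

$$
1+30\tau-473\tau^3+780\tau^4-338\tau^6=(1-\tau)\,\tau^3Q(\tau),
$$

where

$$
Q(\tau)=\tau^{-3}+31\tau^{-2}+31\tau^{-1}-442+338\tau+338\tau^2 .
$$

The function $Q$ is convex on $(0,\infty)$, with $Q(1/2)=11/2$ and $Q'(1/2)=8$. Hence $Q(\tau)\ge\frac32+8\tau>0$, and (A2) follows.

For (A1) on the third branch, the case $x=0$ is trivial. Both sides are homogeneous of degree three in $(x,z)$, so we may take $x=1$. The claim becomes

$$
d=3+\frac\sigma{10}-\frac{13}{10\sigma^2}\le\frac95\,\sigma^{3/2},\qquad\sigma\ge1.
$$

The two sides agree at $\sigma=1$. The derivative of the left side is at most $27/10$, and that of the right side is at least $27/10$. This proves (A1).

The branches of $H$ agree on the rays $z=3x$ and $z=6x/5$. On the third branch, (4) reads $\sigma=13x^3/\sigma^2-10z$, so

$$
-10z\le\sigma\le13x-10z .
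$$

This shows that $H$ is continuous up to $x=0$. Together with (A3), it also shows that the gradient of the third branch is bounded on bounded sets. The other two branches are polynomials. Thus $H$ is locally Lipschitz. ∎

It follows that $\varphi$ is locally Lipschitz. If $0\le x\le1$ and $d\ge0$, then $\frac12(3-z)^2\ge\frac12d^2\ge\frac12xd^2$, with equality throughout when $x=1$. Combining this with (5), (6) and (A1), and writing $a_+=\max(a,0)$, we obtain

$$
\begin{aligned}
\varphi(x,j)&=x^2j-\tfrac23x^3 &&\text{for } j\ge x,\\
\varphi(x,j)&\ge\tfrac12xj^2-\tfrac16x^3 &&\text{for } j\le x,\ \text{with equality if } j\ge-\tfrac45x,\\
\varphi(1,j)&=j-\tfrac23+\tfrac12(1-j)_+^2,\\
\varphi(0,j)&=\min\big\{1620\,(-j)_+^3,\ \tfrac12(3-j)^2\big\}.
\end{aligned}
\tag{A4}
$$

In particular, $\varphi\ge-1/6$ and $\varphi(x,0)\le0$.

### A.2. Variation for a single device

**Lemma 2.** *Let $i(t)$ be any continuous scalar current. Let $x(t)\in[0,1]$ be an absolutely continuous solution of $\dot x=x-i$, clipped as in (2). Let $j(t)$ solve $\frac{dj}{dt}=2(i-j)$ with any initial value. Then, for almost every $t$,*

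$$
\frac d{dt}\varphi(x,j)\le x\,i\,\frac{dj}{dt}-\frac1{11}\,x\dot x^2 .
\tag{A5}
$$

*Proof.* The function $t\mapsto\varphi(x(t),j(t))$ is locally Lipschitz. We repeatedly use the fact that two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide.

*Times with $0<x<1$.* Here $i=x-\dot x$. With $z=j+2x$, we have $\frac{dj}{dt}=2(d-\dot x)$ and $\dot z=2d$. Therefore

$$
x\,i\,\frac{dj}{dt}-\frac d{dt}\Big(x^2j-\frac23x^3\Big)
=-x\dot x\,\frac{dj}{dt}+2xd\,\dot x=2x\dot x^2 .
\tag{A6}
$$

At each such time, $U$ equals one of four smooth expressions. It suffices to bound the derivative of each expression at the times when it is selected.

- If $d\le0$, the expression is $0$.
- If $d>0$ and $U=\frac12(3-z)^2$, its derivative is $-2(3-z)d\le0$.
- If $d>0$ and $U$ equals the second or third branch of $H$, then (A2) gives

$$
H_x\dot x+2dH_z\le\frac{39}{10}\sqrt{x\dot x^2}\,\sqrt{d|H_z|}-2d|H_z|\le\frac{1521}{800}\,x\dot x^2 .
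$$

The last step uses $ab-2b^2\le a^2/8$. Since $2-\frac{1521}{800}=\frac{79}{800}>\frac1{11}$, these bounds and (A6) give (A5).

*Times with $x=1$.* At almost all such times $\dot x=0$, and hence $i\le1$ by (2). By (A4), the derivative of $\varphi(1,\cdot)$ is $\min(j,1)$. Thus

$$
\frac d{dt}\varphi-i\,\frac{dj}{dt}=2\big(\min(j,1)-i\big)(i-j).
$$

If $j\le1$, this is $-2(i-j)^2\le0$. If $j>1$, it is $2(1-i)(i-j)\le0$.

*Times with $x=0$.* At almost all such times $\dot x=0$ and $i\ge0$, and the right side of (A5) vanishes. Where $j\ge0$ we have $\varphi=0$, so its derivative vanishes almost everywhere on that set. Where $j<0$ we have $\frac{dj}{dt}>0$. Since $\varphi(0,\cdot)$ is nonincreasing by (A4), the derivative is again at most zero. ∎

### A.3. Derivation of the Lyapunov inequality

*Proof of Theorem 1.* Since $\varphi\ge-1/6$,

$$
F(w,j)\ge\tfrac12|j|_*^2-s\cdot j-\tfrac16\operatorname{tr}\Xi .
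$$

Also $F(w,0)\le0$. The minimum in (7) is therefore attained, and all minimizers lie in a bounded set independent of $w$. As $F$ is locally Lipschitz, $L$ is Lipschitz. The same bounds give

$$
-\tfrac12s\cdot\Omega s-\tfrac16\operatorname{tr}\Xi\le L\le0 .
\tag{A7}
$$

Fix a trajectory and a time $t_1$. Choose $j(t_1)\in\mathcal C$ to minimize $F(w(t_1),\cdot)$, and for $t\ge t_1$ solve

$$
\frac{dj}{dt}=2\big(i(w(t))-j\big).
$$

Both $j$ and its derivative stay in $\mathcal C$. Apply Lemma 2 to each coordinate, and then apply (3) with $h=dj/dt$. For almost every $t$,

$$
\begin{aligned}
\frac d{dt}F(w,j)&\le\frac{dj}{dt}\cdot\big(\Omega^+j-s+\Xi Wi\big)-\frac1{11}\sum_k\xi_kw_k\dot w_k^2\\
&=-2|i-j|_*^2-\frac1{11}\sum_k\xi_kw_k\dot w_k^2 .
\end{aligned}
\tag{A8}
$$

Integrate from $t_1$ to $t_2$. We have $L=F$ at time $t_1$ and $L\le F$ at time $t_2$, which proves (8). Inequality (9) follows from (8) and (A7).

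If the integral in (8) vanishes, then $w_k\dot w_k=0$ almost everywhere for every $k$. Each $w_k^2$ is then constant on $[t_1,t_2]$, so $w(t_1)$ is an equilibrium. ∎

## Appendix B. Stationary points of the dynamics

*Proof of Theorem 2.*

**(a)** By (3), the current $i(w)$ attains the minimum in

$$
E(w)=\min_{j\in\mathcal C}\Big\{\tfrac12|j|_*^2-s\cdot j+\tfrac12\sum_k\xi_kw_kj_k^2\Big\}-\frac16\sum_k\xi_kw_k^3 .
$$

The first term is a minimum of affine functions of $w$, and the second is strictly concave on the hypercube. Hence $E$ is strictly concave. Differentiating (1) gives

$$
\partial_l\,i_k=-G_{kl}\,\xi_l\,i_l,\qquad \partial_lE=\tfrac12\xi_l\,(i_l^2-w_l^2).
\tag{B1}
$$

By (10), an equilibrium in the relative interior of a face is a critical point of the restriction of $E$ to that face. Strict concavity allows at most one such point, and there are $3^N$ faces.

Along any trajectory, $L$ decreases to a limit. The $\omega$-limit set is nonempty, connected and forward invariant, and $L$ is constant on it. By the strictness in Theorem 1, it consists of equilibria (this is LaSalle's argument [13]). A connected finite set is a single point, so the trajectory converges.

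**(b)** Let $w^*$ be an equilibrium with current $i^*$. Apply (A8) to the constant trajectory, starting from a minimizer $j(0)$ of $F(w^*,\cdot)$. Since $F$ cannot fall below its minimum, we must have $j(0)=i^*$. Thus $L(w^*)=F(w^*,i^*)$. In each of the cases in (10), formula (A4) gives

$$
\varphi(w_k^*,i_k^*)=\tfrac12w_k^*(i_k^*)^2-\tfrac16(w_k^*)^3 .
$$

Hence $L(w^*)=E(w^*)$.

Suppose that $w^*$ is stable. Trajectories starting close enough to $w^*$ stay in a closed neighborhood that contains no other equilibrium. By (a), they converge to $w^*$. So $w^*$ is asymptotically stable. It is a local minimizer because $L$ does not increase along these trajectories.

Conversely, a local minimizer of $L$ is an equilibrium, since otherwise $L$ would decrease immediately along its trajectory. Any sufficiently close point with the same value is also a local minimizer, and hence an equilibrium. As equilibria are isolated, the minimum is strict. On the intersection of a small sphere around it with the hypercube, $L$ therefore exceeds the minimum by a positive amount. Trajectories starting close enough cannot reach that sphere, which proves stability.

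Finally, suppose that an equilibrium has $0<w_k^*<1$, so that $i_k^*=w_k^*$. On $[0,w_k^*]$ the function $\varphi(x,i_k^*)=x^2i_k^*-\frac23x^3$ is strictly increasing in $x$. If $w$ is obtained by lowering the $k$th coordinate of $w^*$ slightly, then

$$
L(w)\le F(w,i^*)<F(w^*,i^*)=L(w^*).
$$

Thus $w^*$ is not a local minimizer.

**(c)** Let $w^*$ be nondegenerate, and let $J=\{k:0<w_k^*<1\}$. For $k\notin J$, the unclipped velocity $w_k-i_k$ near $w^*$ is bounded away from zero and points toward the bound $w_k^*$. If $J$ is empty, this proves stability. In all cases, on a trajectory converging to $w^*$, these coordinates reach their limits in finite time and stay there.

For the remaining coordinates we use the Jacobian argument of [5] within the face. Put $u=w_J-w_J^*$ and $D=\operatorname{diag}(\xi_kw_k^*)_{k\in J}$, which is positive definite. For large $t$, (B1) and $i_J^*=w_J^*$ give

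$$
\dot u=\big(I+G_{JJ}(w^*)D\big)u+O(|u|^2).
$$

Since $G_{JJ}$ is positive semidefinite and $u\to0$, for all large $t$ we have

$$
\frac d{dt}(u\cdot Du)\ge2\,u\cdot Du-O(|u|^3)\ge u\cdot Du .
$$

The function $u\cdot Du$ is thus nonnegative, eventually nondecreasing, and tends to zero. It must vanish for all large $t$.

**(d)** Let $\Pi$ be the orthogonal projector on $\mathcal C$. At an equilibrium, (3) and (10) give

$$
\Pi s=\Omega^+i+\Pi\,\Xi\,v(i),
$$

where $v_l(i)$ is $0$, $i_l$ or $i_l^2$ according to whether $w_l$ is $0$, is $1$ or is free. The right side is one of $3^N$ polynomial maps from $\mathcal C$ to itself.

If the equilibrium is degenerate, then $i$ lies in a set $\{j\in\mathcal C:j_k=c\}$ with $c\in\{0,1\}$. This is a hyperplane of $\mathcal C$, because the $k$th column of $\Omega$ belongs to $\mathcal C$ and has nonzero $k$th entry. Its image under a polynomial map has measure zero in $\mathcal C$. There are finitely many maps and hyperplanes, so $\Pi s$ lies in a null subset of $\mathcal C$. By Fubini's theorem, the corresponding vectors $s$ form a null subset of $\mathbb R^N$. The last assertion follows from (a) and (c). ∎

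## Appendix C. The error of the convex prediction

*Proof of Theorem 3.* By Theorem 2(a), it suffices to prove (13) for an arbitrary equilibrium $w$, with current $i$. The cases in (10) show that

$$
w_ki_k=\min(i_k,0)+e_k,\qquad 0\le e_k\le1,\qquad e_k=0\ \text{ if }\ i_k\notin[0,1].
$$

The optimality condition for (12) is

$$
h\cdot\Omega^+q=h\cdot\big(s-\Xi\min(q,0)\big)\quad\text{for all }h\in\mathcal C,
$$

with the minimum taken coordinatewise. Subtract it from (3) and take $h=i-q$. Since $a\mapsto\min(a,0)$ is nondecreasing,

$$
|h|_*^2=-h\cdot\Xi\big(\min(i,0)-\min(q,0)\big)-h\cdot\Xi e\le\max_k\xi_k\,|h|\,|e| .
$$

On $\mathcal C$ we have $|h|^2\le\|\Omega\|\,|h|_*^2$. It follows that

$$
|i-q|\le\kappa\,|e| .
\tag{C1}
$$

Call an index $k$ *good* if $\operatorname{dist}(q_k,[0,1])>\delta$ and $i_k$ lies in the same component of $\mathbb R\setminus[0,1]$ as $q_k$. For a good index, $e_k=0$, and (10) gives $w_k=\hat w_k$.

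Let $m$ be the number of indices with $\operatorname{dist}(q_k,[0,1])>\delta$ that are not good. Each of them has $|i_k-q_k|>\delta$. In total $M_\delta+m$ indices are not good, so $|e|^2\le M_\delta+m$. By (C1),

$$
m\delta^2\le\kappa^2(M_\delta+m).
$$

Rearranging gives $M_\delta+m\le M_\delta\,\delta^2/(\delta^2-\kappa^2)$, which proves (13).

If all the distances exceed $\kappa$, choose $\delta>\kappa$ with $M_\delta=0$. Then every index is good. Hence every equilibrium equals $\hat w$ and is nondegenerate. By Theorem 2(a) and (c), every trajectory reaches $\hat w$ in finite time. ∎
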